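# The explosive margin of strictly stationary GARCH and lower bounds for epoch tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power guarantee for the supreme test of Richter, Wang and Wu covers epochs in which the GARCH coefficients sum to more than one while the parameter remains strictly stationary. We determine how little room this leaves when the order is large. The innovations are i.i.d. with kurtosis $1<\mu_4<\infty$ and a finite logarithmic moment. Take an integrated model of orders at most $q$ whose ARCH coefficients have a fixed sum $A$, and raise these coefficients proportionally. In the worst case, the largest increase that preserves strict stationarity is asymptotic to $(\mu_4-1)A^2/(2q)$. With at most three nonzero lag coefficients, this margin is bounded below whatever the lags. With four coefficients and small $A$, it is of order $1/s$ in an explicit GARCH$(1,s)$ model. For Gaussian innovations and sample size $n=o(s^2)$, no test detects a stationary increase of the intercept or the ARCH coefficient in this model. For Gaussian integrated ARCH$(q)$ models we find the exact worst-case power envelope against stationary proportional shocks. The proofs treat the volatility as the partition function of a random polymer.

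**Keywords and phrases:** GARCH, IGARCH, strict stationarity, change-point analysis, lower bound, directed polymer.

## 1. Introduction

Volatility models fitted to financial returns often have coefficients that sum to about one. In turbulent periods the sum can be larger. To interpret such a finding, one needs to know how far the sum may exceed one before the model loses its stationary distribution, and how many observations reveal an excess of that size. We study both questions for the GARCH$(r,s)$ model

$$X_i=\zeta_i\sigma_i,\qquad \sigma_i^2=\alpha_0+\sum_{j=1}^r\alpha_jX_{i-j}^2+\sum_{k=1}^s\beta_k\sigma_{i-k}^2, \tag{1}$$

with $\alpha_0>0$ and nonnegative lag coefficients $\alpha_j,\beta_k$. The persistence of $\theta=(\alpha_0,\alpha,\beta)$ is $\Pi(\theta)=\sum_{j\ge1}\alpha_j+\sum_k\beta_k$.

Nelson [18] and Bougerol and Picard [5] characterized strict stationarity by a negative Lyapunov exponent and showed that integrated models, with $\Pi=1$, are stationary. Kazakevičius and Leipus [13] extended the latter result to ARCH$(\infty)$ models with geometrically decaying weights. The criterion of Douc, Roueff and Soulier [9] gives explicit room above $\Pi=1$, but only if the entropy of the ARCH$(\infty)$ weights is below $\mathbb E\zeta_0^2\log\zeta_0^2$. For higher orders the exponent is usually evaluated numerically, see [15]. We know of no earlier sharp bound in terms of the order.

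Richter, Wang and Wu [20] call a parameter with $\Pi>1$ explosive. They test for an explosive epoch by maximizing a quasi-likelihood statistic over all windows longer than a fixed fraction of the sample. Their theory is for fixed orders, and their power statement (Remark 3.6 there) requires the shocked parameter to remain strictly stationary. Related procedures for fixed orders appear in [8, 12]. Lower bounds for epochs in the mean of a Gaussian time series are given in [10].

We ask how far this power statement can be made uniform in $q=\max(r,s)$. There are three results.

1. The smallest stationary margin above an integrated model of order $q$ decays like $1/q$. We find the exact constant.
2. The margin cannot shrink through the choice of lags if at most three lag coefficients are nonzero. It can with four, when the ARCH coefficient is small.
3. For Gaussian innovations, no test extends the power statement to all integrated models of order $q$ unless $q=o(\sqrt n)$. This rate is attained for proportional shocks to a known ARCH$(q)$ null.

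The series expansion of $\sigma_i^2$ is the partition function of a disordered pinning model, and the margin corresponds to the shift of its critical point. For a fixed regularly varying kernel this shift is studied in [1, 2, 3, 21]. We need bounds that are uniform over kernels. Our upper bounds rest on the reverse hypercontractivity of Mossel, Oleszkiewicz and Sen [17]. For log-normal weights, a related inequality follows from Chen's convexity theorem [6], see [7, Proposition 2.4]. Our general lower bound uses Morita's constrained annealing [16]. The bound for three coefficients adapts Lacoin's argument for polymers in two space dimensions [14]. The example with four is suggested by weak disorder in three space dimensions [4].

We write $\xi_i=\zeta_i^2$, $\mu_4=\mathbb E\zeta_0^4$ and $v_0=\mu_4-1$. For a random variable, $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$, also for $p<0$. For a real number, $\langle x\rangle$ is its distance to the nearest integer. The standard normal distribution function is $\Phi$. Positive constants $c,C$ may change from line to line and never depend on the orders or the lags.

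Section 2 treats GARCH(1,1) and Section 3 states the general results. Section 4 concludes, and Section 5 contains the proofs.

## 2. The margin in GARCH(1,1)

Start from $\alpha_1=A$, $\beta_1=1-A$ and raise $\alpha_1$ by $\Delta$. By [18], the new parameter is strictly stationary if and only if

$$\mathbb E\log\{1-A+(A+\Delta)\xi_0\}<0.$$

For $\Delta=xA^2$ and $A\to0$, the left side is $A^2(x-v_0/2)+o(A^2)$. The margin is therefore asymptotic to $v_0A^2/2$. Moving both coefficients to lag $q$ produces $q$ interleaved copies of the process and leaves the margin unchanged. A large order alone does not make the margin small.

A small shock limits the power of every test. Suppose that the innovations are Gaussian, the null is stationary, and $\alpha_1$ is raised by $\Delta$ in an epoch that begins after time $n_1$. Lemma 5.6 gives

$$\text{power}-\text{size}\le\frac{\Delta}{\alpha_1}\sqrt{\frac{n-n_1}{8}}. \tag{2}$$

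For instance, design i) in Section 4 of [20] includes $\alpha_1=1$, $\Delta=0.05$, $n=500$ and $n_1=250$, with reported size $0.093$. Then (2) limits the power to $0.373$, whereas Table 2 there reports $0.896$ for an epoch of length $100$. The simulated innovation law is not stated in [20], but that entry is not attainable with Gaussian innovations.

## 3. The margin in GARCH$(r,s)$

**Assumption 3.1.** The $\zeta_i$ are i.i.d. with $\mathbb E\zeta_0=0$, $\mathbb E\xi_0=1$, $1<\mu_4<\infty$ and $\mathbb E\log\xi_0>-\infty$.

We call $\theta$ *stationary* if (1) has a strictly stationary solution. By [5, Theorem 1.3], this holds exactly when the top Lyapunov exponent is negative, and the solution is then unique.

Put $\mathcal A(z)=\sum_{j\ge1}\alpha_jz^j$ and $\mathcal B(z)=1-\sum_k\beta_kz^k$. We call $\theta$ *integrated* if $\Pi(\theta)=1$ and its ARCH sum $A=\mathcal A(1)$ is positive. Then $\mathcal B(1)=A$, and $K(z)=\mathcal A(z)/\mathcal B(z)$ generates a probability law on $\{1,2,\dots\}$. Let $0=\tau_0<\tau_1<\cdots$ be a renewal process with this step law, independent of the innovations, and let $\mathbb E_\tau$ average over it. Define

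$$W_N=\mathbb E_\tau\prod_{i=1}^N\xi_{-\tau_i},\qquad \theta_\lambda=(\alpha_0,\lambda\alpha,\beta).$$

The next proposition is the usual Volterra expansion, compare [9].

**Proposition 3.2 (Minimal solution).** *Equation (1) has a minimal solution $\underline\sigma_i^2\in[0,\infty]$, which is increasing in every coefficient. A parameter is stationary if and only if $\underline\sigma_0^2<\infty$ a.s. If $\theta$ is integrated, the minimal solution for $\theta_\lambda$ is*

$$\underline\sigma_0^2=\frac{\alpha_0}{A}\sum_{N\ge0}\lambda^NW_N. \tag{3}$$

For integrated $\theta$, define

$$\lambda_c(\theta)=\sup\{\lambda:\theta_\lambda\text{ is stationary}\},\qquad \Delta_c(\theta)=A\{\lambda_c(\theta)-1\}.$$

Thus $1+\Delta_c$ is the persistence at which stationarity is lost. We call $\Delta_c$ the *margin*. It does not depend on $\alpha_0$.

### 3.1. The smallest margin of a given order

Let $M(q,A)$ be the infimum of $\Delta_c$ over integrated parameters with $r,s\le q$ and ARCH sum $A$. The case $A=1$ is that of ARCH$(q)$ models.

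**Theorem 3.3 (Smallest margin).** *Under Assumption 3.1 there is $c>0$, depending only on the innovation law, such that $M(q,A)\ge cA^2/q$ for all $q\ge1$ and $A\in(0,1]$. For each fixed $A\in(0,1]$,*

$$\lim_{q\to\infty}q\,M(q,A)=\frac{(\mu_4-1)A^2}{2}.$$

The constant is approached by spreading the coefficients evenly over a short block of lags just below $q$.

### 3.2. Models with few nonzero coefficients

We first give an upper bound for arbitrary integrated parameters. For $\varepsilon>0$, let $u_\varepsilon(j)=\sum_{N\ge1}e^{-\varepsilon N}\mathbb P(\tau_N=j)$. By Parseval's identity, with $z=e^{2\pi\mathrm ix}$,

$$D(\varepsilon):=\sum_{j\ge1}u_\varepsilon(j)^2=\int_0^1\frac{|e^{-\varepsilon}\mathcal A(z)|^2}{|\mathcal B(z)-e^{-\varepsilon}\mathcal A(z)|^2}\,dx. \tag{4}$$

The deflated model $\theta_{e^{-\varepsilon}}$ has a finite fourth moment exactly when $v_0D(\varepsilon)<1$, see [11].

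**Theorem 3.4 (Margin and fourth moments).** *Let Assumption 3.1 hold and let $v>v_0$. There is $C_1\ge1$, depending only on $v$ and the innovation law, such that for every integrated $\theta$ and every $\varepsilon>0$,*

$$vD(\varepsilon)<1\quad\Longrightarrow\quad\log\lambda_c(\theta)\le C_1\varepsilon.$$

So if a small deflation restores the fourth moment with room to spare, an inflation of the same order destroys stationarity.

**Example 3.5 (Four lag coefficients).** For an integer $L\ge2$, put $s=L^3$ and consider the integrated GARCH$(1,s)$ model

$$\sigma_i^2=\alpha_0+AX_{i-1}^2+\frac{1-A}{3}\big(\sigma_{i-s}^2+\sigma_{i-s+L}^2+\sigma_{i-s+L^2}^2\big). \tag{5}$$

The values of its coefficients do not depend on $L$.

**Theorem 3.6 (Three versus four coefficients).** *Let Assumption 3.1 hold.*

*(i) For each $A\in(0,1]$ there are $\lambda_0>1$ and $C$, depending only on $A$ and the innovation law, with the following property. If $\theta$ is integrated, has ARCH sum $A$ and has at most three nonzero lag coefficients, then $\theta_{\lambda_0}$ is stationary and its solution satisfies $\mathbb E\sigma_0\le C\sqrt{\alpha_0}$.*

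*(ii) There are $A_0>0$ and $C$, depending only on the innovation law, with the following property. Let $\theta$ be as in (5) with $A\le A_0$. Every stationary $\theta'$, of any orders, with $\theta'\ge\theta$ coefficientwise satisfies*

$$\Pi(\theta')\le1+CA^2/s.$$

*In particular $\Delta_c(\theta)\le CA^2/s$.*

By Theorem 3.3, the bound in (ii) is optimal in both $A$ and $s$, up to a constant.

**Remark 3.7.** The restriction on $A$ cannot be dropped for all innovation laws. If $A=1$ and $\mathbb E\xi_0\log\xi_0>\log4$, Theorem 1 of [9] gives a uniform margin for all models with four lags.

### 3.3. Lower bounds for tests

Now let $\zeta_i\sim N(0,1)$. Under the null hypothesis, the process is stationary with parameter $\theta^*=(\alpha_0,\alpha,\beta)$ and ARCH sum $A>0$. Under the alternative, the parameter changes to

$$\big(\alpha_0+\Delta_0,\ (1+\Delta/A)\alpha,\ \beta\big),\qquad \Delta_0,\Delta\ge0, \tag{6}$$

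for $n_1<i\le n_1+m$, where $0\le n_1<n_1+m\le n$. The persistence rises by $\Delta$. We call the shock *admissible* if (6) is stationary, as [20] requires.

A test may use $\theta^*$, the shock, the epoch and all of $(X_i)_{i\le n}$. The lower bounds therefore apply to every feasible procedure, while the tests below serve as benchmarks. Fix a level $a\in(0,1)$ and let $c_{m,a}$ be the $(1-a)$-quantile of $\chi^2_m$.

For an integrated ARCH$(q)$ parameter, let $\mathrm{Pow}_m(\theta^*)$ be the supremum of the power over level-$a$ tests and admissible shocks with $\Delta_0\le\alpha_0\Delta$.

**Theorem 3.8 (Power envelope).** *For Gaussian innovations,*

$$\mathrm{Pow}_m(\theta^*)=\mathbb P\big\{(1+\Delta_c(\theta^*))\chi_m^2>c_{m,a}\big\}.$$

*If $q\to\infty$ and $m/q^2\to\varkappa\in[0,\infty]$, the infimum over integrated ARCH$(q)$ parameters satisfies*

$$\inf_{\theta^*}\mathrm{Pow}_m(\theta^*)\to\Phi\big(\sqrt{\varkappa/2}-\Phi^{-1}(1-a)\big).$$

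At level $0.05$, power $0.9$ thus needs an epoch of about $17q^2$ observations in the worst case. When $m$ is proportional to $n$, as in [20], the worst-case envelope tends to one if and only if $q=o(\sqrt n)$.

The same obstruction occurs with a fixed number of coefficients of fixed size.

**Theorem 3.9 (Testing in sparse models).** *Let the innovations be Gaussian.*

*(i) Let $\theta^*$ be as in (5) with $A\le A_0$. There is an absolute constant $C$ such that, for every admissible shock (6), every epoch and every test,*

$$\text{power}-\text{size}\le C\Big(1+\frac{\Delta_0}{\alpha_0}\Big)\frac{A\sqrt n}{s}.$$

*(ii) Fix $\alpha_0$, $A$ and $(\Delta_0,\Delta)\ne(0,0)$ with $\Delta\le A(\lambda_0-1)$. This shock is admissible for all $\theta^*$ as in Theorem 3.6(i). Compute $\sigma_i^2$ from $\theta^*$ and reject when $\sum_{i=1}^nX_i^2/\sigma_i^2>c_{n,a}$. This test has level $a$. If $m/\sqrt n\to\infty$, its power tends to one uniformly in these $\theta^*$ and in the position of the epoch.*

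In model (5) with $n=o(s^2)$, even doubling the intercept throughout the sample cannot be detected.

**Remark 3.10 (Interior parameters).** The null parameter in [20] is an interior point. Our lower bounds also hold for strictly positive coefficients. In an ARCH$(q)$ model, replacing $\alpha_j$ by $(1-\eta)\alpha_j+\eta/q$ multiplies $\lambda_c$ by at most $1/(1-\eta)$, by monotonicity. So the infimum in Theorem 3.8 is unchanged. The proof of Theorem 3.9(i) uses only an upper bound on $D(\varepsilon)$, which is continuous in the coefficients. It therefore applies to all integrated GARCH$(1,s)$ parameters close enough to (5).

## 4. Conclusion

Above an integrated GARCH model of order $q$, the explosive but strictly stationary region can be as thin as $1/q$ and, for a fixed ARCH sum, no thinner. Four lag coefficients suffice for this when the ARCH sum is small, and three never do. For Gaussian innovations, a power guarantee confined to this region cannot hold uniformly beyond $q=o(\sqrt n)$. This leaves the fixed-order theorems of [20] intact and does not address their conjecture on nonstationary alternatives. We do not know whether the margin can tend to zero for Gaussian ARCH models with four lags and no GARCH terms.

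## 5. Technical proofs and lemmata

### 5.1. The minimal solution

**Proof of Proposition 3.2.** Start (1) from zero values at time $-t$ and let $t\to\infty$. The solutions increase to a limit $\underline\sigma_i^2$, which is monotone in $\theta$ and lies below every nonnegative solution. If it is finite, it is itself a stationary solution.

The limit $\underline\sigma_0^2/\alpha_0$ is a sum over finite sequences of backward steps from time $0$. An ARCH step of length $j$ that arrives at time $i$ has weight $\alpha_j\xi_i$. A GARCH step of length $k$ has weight $\beta_k$. Join each ARCH step with the GARCH steps before it. For $\theta_\lambda$ this gives the generating function $\lambda K$. The final run of GARCH steps contributes $1/\mathcal B(1)$. This proves (3). ∎

### 5.2. Proofs for the margin

In this subsection we reverse time and write $\xi_j$ for $\xi_{-j}$.

**Proof of Theorem 3.3, lower bound.** Let $\psi$ be bounded with $\mathbb E\psi(\xi_0)=0$ and $b=\mathbb E\xi_0\psi(\xi_0)>0$. Put $b_2=\mathbb E\psi(\xi_0)^2$. For small $t>0$ define

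$$G_j=\prod_{i=1}^j\{1-t\psi(\xi_i)\},\qquad d=-\mathbb E\log\{1-t\psi(\xi_0)\}=\tfrac12t^2b_2+O(t^3).$$

Let $\lambda=1+\Delta/A\ge1$, and let $Z_j$ be the part of $\sum_N\lambda^NW_N$ that comes from paths with $\tau_N=j$. With $\lambda'=\lambda(1-tb)$, independence gives

$$\sum_jz^j\,\mathbb E(Z_jG_j)=\sum_N\{\lambda'K(z)\}^N. \tag{7}$$

Suppose that $\Delta<tbA-qd$. Since $1-A+\lambda'A\le e^{\Delta-tbA}$, there is $z>e^d$ with $z^q(1-A+\lambda'A)<1$. Then $\lambda'\mathcal A(z)<\mathcal B(z)$, so (7) is finite. By the strong law of large numbers, $z^jG_j\to\infty$ a.s. Hence $\sum_jZ_j<\infty$ a.s., and $\theta_\lambda$ is stationary.

With $t=xA/q$ we obtain

$$\Delta_c\ge\frac{A^2}{q}\Big\{xb-\frac{x^2b_2}{2}-O\Big(\frac{x^3A}{q}\Big)\Big\}$$

whenever the right side is positive. A small fixed $x$ gives the first assertion. The choice $x=b/b_2$ gives $\liminf qM(q,A)\ge A^2b^2/(2b_2)$. Finally take $\psi(y)=y\wedge R-\mathbb E(\xi_0\wedge R)$. As $R\to\infty$, $b^2/b_2\to v_0$. ∎

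**Proof of Theorem 3.3, upper bound.** Fix $v>v_0$, $x>0$ and a small $\delta>0$, and let $q$ be large. The constants $C$ in this proof do not depend on $\delta$ or $x$. Put $w=\lceil\delta^2q\rceil$ and $T=\lceil\delta q^2\rceil$. Let $f$ be the uniform law on $\{q-w+1,\dots,q\}$, and take $\alpha_j=Af_j$ and $\beta_j=(1-A)f_j$.

Raise the ARCH sum by $\Delta=x/q$. In this proof, $\tau$ is the renewal process with step law $f$. Joining the ARCH and GARCH steps of equal length gives

$$\underline\sigma_0^2=\alpha_0\sum_N(1+\Delta)^N\,\mathbb E_\tau\prod_{i=1}^N\xi'_{\tau_i},\qquad \xi'_j=1-A'+A'\xi_j,\quad A'=\frac{A+\Delta}{1+\Delta}. \tag{8}$$

Note that $A'\to A$. Let $u(j)=\mathbb P(j\in\tau)$. The mean of $f$ is at least $q-w$, so Lemma 5.3 gives, for large $q$,

$$U:=\sum_{j=1}^{T+q}u(j)^2\le\frac{T+q}{(q-w)^2}+O_\delta(1/q)\le\delta+\delta^2,\qquad u(j)\le\frac2q\quad(j\ge T).$$

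Define the windows $J_l=\{lT,\dots,lT+q-w-1\}$. A path has at most one point in each window. A path started at $y\in J_0$ misses $J_1$ only if it visits one of the $w$ integers following $J_1$. It therefore meets $J_1$ with probability $p_y\ge1-3\delta^2$. Put

$$V(y)=\mathbb E_\tau\Big[\mathbf 1\{(y+\tau)\cap J_1\ne\emptyset\}\prod_{j\in y+\tau,\ y<j\le\max J_1}\xi'_j\Big].$$

This variable depends only on the $\xi_j$ with $\max J_0<j\le\max J_1$.

The ratio $V(y)/p_y$ has the form treated in Lemma 5.1. The set $\Gamma$ is obtained by conditioning the path to meet $J_1$ and keeping each of its points in $(y,\max J_1]$ independently with probability $A'$. The renewal property gives

$$S(b)\le p_y^{-2}\sum_{k\ge1}(bA'^2U)^k.$$

Thus $S(v)\le vA^2\delta+C\delta^2$ and $S(B)\le C\delta$. By Lemma 5.1(ii),

$$\min_{y\in J_0}\mathbb E\log V(y)\ge-\tfrac12vA^2\delta-C\delta^{3/2}=:-g.$$

Let $Y_l$ be the corresponding weight of paths that start at $0$, meet all of $J_1,\dots,J_l$ and stop in $J_l$. Then $\mathbb EY_l\le1$. The ratio $Y_{l+1}/Y_l$ is a convex combination of shifted copies of the $V(y)$, with weights independent of these copies. Concavity of the logarithm gives $\mathbb E\log Y_l\ge-lg$.

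Every path counted in $Y_l$ has at least $lT/q$ steps, so (8) is at least $\alpha_0(1+\Delta)^{lT/q}Y_l$. By Lemma 5.2, stationarity forces $(T/q)\log(1+\Delta)\le g$. The left side tends to $\delta x$ as $q\to\infty$. Consequently

$$\limsup_{q\to\infty}qM(q,A)\le\tfrac12vA^2+C\sqrt\delta.$$

Let $\delta\downarrow0$ and then $v\downarrow v_0$. ∎

**Proof of Theorem 3.4.** Apply Lemma 5.1 to $\Gamma=\{\tau_1,\dots,\tau_N\}$. For $0=j_0<j_1<\dots<j_k$,

$$\mathbb P(j_1,\dots,j_k\in\Gamma)=\sum_{N_1+\dots+N_k\le N}\prod_{i=1}^k\mathbb P(\tau_{N_i}=j_i-j_{i-1})\le e^{\varepsilon N}\prod_{i=1}^ku_\varepsilon(j_i-j_{i-1}).$$

Hence $1+S(v)\le e^{2\varepsilon N}/\{1-vD(\varepsilon)\}$, and Lemma 5.1(i) gives $\liminf N^{-1}\mathbb E\log W_N\ge-2C\varepsilon$. If $\lambda\ge1$ and $\theta_\lambda$ is stationary, then $\sup_N\lambda^NW_N<\infty$ a.s. Lemma 5.2 yields $\log\lambda\le2C\varepsilon$. ∎

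**Proof of Theorem 3.6(i).** Let $c_1,c_2,c_3$ be the lag coefficients, padded with zeros if necessary, and let $\ell=(\ell_1,\ell_2,\ell_3)$ be their lags. Use the walk of Lemma 5.5 and mark the directions that belong to ARCH coefficients. For $\lambda\ge1$, the expansion in Section 5.1 gives

$$\underline\sigma_0^2\le\alpha_0\sum_{t\ge0}\lambda^t\tilde Y_t,\qquad \tilde Y_t=\mathbb E_S\prod_{i\in I,\ i\le t}\xi_{\ell\cdot S_i}.$$

The variable $\tilde Y_t$ differs from $Y_t$ in that lemma only because sites $x$ with the same value of $\ell\cdot x$ share one weight. A path visits at most one site of each such class. As a function of the weights in one class, the total is therefore $h+\sum_xh_x\xi(x)$ with $h,h_x\ge0$. If $\bar h=\sum_xh_x>0$, concavity gives

$$\Big(h+\sum_xh_x\xi(x)\Big)^{1/2}\ge\sum_x\frac{h_x}{\bar h}\big(h+\bar h\xi(x)\big)^{1/2}.$$

So making the weights in one class independent cannot decrease the expected square root. Doing this class by class, we get

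$$\mathbb E\tilde Y_t^{1/2}\le\mathbb EY_t^{1/2}\le2^{-\lfloor t/N\rfloor}.$$

For $\lambda_0=2^{1/N}$, subadditivity of the square root gives $\mathbb E\underline\sigma_0\le2\sqrt{\alpha_0}\sum_t2^{-t/(2N)}$. ∎

**Proof of Theorem 3.6(ii).** Let $C_1$ be the constant of Theorem 3.4 for $v=2v_0$, and let $C_0$ and $F$ be as in Lemma 5.4. Choose $R\ge2$ such that

$$2v_0(1+24C_1)^2\cdot\frac{2C_0}{R}<1,$$

and put $A_0=1/(C_1R)$ and $\varepsilon=RA/s$. For $A\le A_0$ we have $C_1\varepsilon\le1/8$. By (4) and Lemma 5.4,

$$D(\varepsilon)\le A^2\int_0^1|F|^{-2}\,dx\le\frac{2C_0}{R}. \tag{9}$$

Put $\Delta=3C_1A\varepsilon=3C_1RA^2/s$, which is at most $A/2$. By monotonicity, it suffices to show that no $\theta'\ge\theta$ with $\Pi(\theta')=1+\Delta$ is stationary.

Let $\mathcal A',\mathcal B'$ be the polynomials of such a $\theta'$. Put $A'=\mathcal B'(1)\in[A/2,A]$ and $\lambda=1+\Delta/A'$. Then $\theta'=\theta''_\lambda$, where $\theta''$ is integrated with polynomials $\mathcal A'/\lambda$ and $\mathcal B'$. On the unit circle, $F''=\mathcal B'-e^{-\varepsilon}\mathcal A'/\lambda$ satisfies

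$$|F''-F|\le2\Delta,\qquad |F''|\ge A'(1-e^{-\varepsilon})\ge A\varepsilon/4.$$

Hence $|F|\le(1+24C_1)|F''|$. By (4), (9) and the choice of $R$, Theorem 3.4 applies to $\theta''$ and gives $\log\lambda_c(\theta'')\le C_1\varepsilon$. But $\log\lambda\ge\log(1+3C_1\varepsilon)>C_1\varepsilon$. ∎

### 5.3. Proofs for the tests

Let $\sigma_i^2$ and $\tilde\sigma_i^2$ be the conditional variances under the null and the alternative, both regarded as functions of the past observations. Put $\rho_i=\tilde\sigma_i^2/\sigma_i^2$.

**Proof of Theorem 3.8.** Let $\Delta>0$. We have $1\le\rho_i\le1+\Delta$ in the epoch and $\rho_i=1$ outside it.

Suppose we are given $m$ independent variables $Y_i$, all $N(0,1)$ or all $N(0,1+\Delta)$. Generate the process outside the epoch by the null recursion. Inside it, put

$$X_i=\sigma_i\big(\sqrt{w_i}\,Y_i+\sqrt{1-w_i}\,Y_i'\big),\qquad w_i=\frac{\rho_i-1}{\Delta},$$

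with independent standard normal $Y_i'$. This produces the null law in the first case and the alternative law in the second. By the Neyman–Pearson lemma for the $Y_i$, the power is at most $\mathbb P\{(1+\Delta)\chi^2_m>c_{m,a}\}$.

If $\Delta_0=\alpha_0\Delta$, then $\rho_i=1+\Delta$ in the epoch, and the sum of $X_i^2/\sigma_i^2$ over the epoch attains this bound. Letting $\Delta\uparrow\Delta_c$ proves the formula.

The infimum over $\theta^*$ is obtained by inserting $M(q,1)$. Since $\mu_4=3$, Theorem 3.3 gives $M(q,1)\sim1/q$. The central limit theorem yields the limit when $m\to\infty$. Along subsequences with bounded $m$ the limit is $a$, which agrees with the formula at $\varkappa=0$. ∎

**Proof of Theorem 3.9(i).** Take $R$ and $\varepsilon=RA/s$ as in (9). Theorem 3.4 gives $\Delta/A\le\lambda_c-1\le C\varepsilon$. By (3),

$$\sigma_0^2\ge\frac{\alpha_0W}{A\varepsilon},\qquad W=(1-e^{-\varepsilon})\sum_{N\ge0}e^{-\varepsilon N}W_N.$$

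In view of Lemma 5.6, it remains to prove $\mathbb EW^{-2}\le C$.

The variable $W$ has the form (10) below, where $\Gamma$ consists of a geometric number of renewal points. Here $\mathbb P(j_1,\dots,j_k\in\Gamma)=\prod_iu_\varepsilon(j_i-j_{i-1})$. The choice of $R$ gives $v_0D(\varepsilon)\le1/1250$, so

$$\mathbb EW=1,\qquad \operatorname{Var}W=\sum_{k\ge1}\{v_0D(\varepsilon)\}^k\le1/256.$$

Thus $G(x)=\mathbb P(\log W\le x)$ satisfies $G(\log2)\ge1/2$ and $G(-\log2)\le1/64$.

Each $\log\xi_j$ has the log-concave density proportional to $\exp(y/2-e^y/2)$. Let $W^{(k)}$ collect the terms of $W$ that involve only the first $k$ weights. Then $\log W^{(k)}$ is convex in the $\log\xi_j$. Marginals of log-concave functions are log-concave [19], so $x\mapsto\mathbb P(\log W^{(k)}\le x)$ is log-concave. Since $W^{(k)}\uparrow W$, so is $G$.

The two bounds on $G$ now imply $G(x)\le Ce^{5x/2}$ for $x\le-\log2$. Hence $\mathbb EW^{-2}\le C$. ∎

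**Proof of Theorem 3.9(ii).** Admissibility follows from Theorem 3.6(i). Under the null the statistic is $\chi^2_n$. Under the alternative it equals $\sum_i\xi_i+\sum_iy_i$, where $y_i=\xi_i(\rho_i-1)\ge0$.

Choose $j\ge1$ with $\alpha_j\ge A/3$. For $i$ in the epoch,

$$y_i\ge\xi_i\,\frac{\Delta_0+\Delta\alpha_0\xi_{i-j}/3}{\tilde\sigma_i^2}.$$

By monotonicity, $\tilde\sigma_i^2$ is at most the stationary solution for $(\alpha_0+\Delta_0,\lambda_0\alpha,\beta)$. Theorem 3.6(i) shows that these variables are uniformly tight. Hence $\mathbb P(y_i<\eta)\le p(\eta)$ in the epoch, uniformly in $\theta^*$, where $p(\eta)\to0$ as $\eta\downarrow0$.

By Markov's inequality, $\sum_iy_i\ge\eta m/2$ with probability at least $1-2p(\eta)$. Since $\sum_i\xi_i-c_{n,a}=O_p(\sqrt n)$, the claim follows. ∎

### 5.4. Technical lemmata

Let $\Gamma$ be a random finite subset of $\{1,2,\dots\}$. Define

$$W(y)=\mathbb E_\Gamma\prod_{j\in\Gamma}y_j,\qquad S(b)=\sum_{J\ne\emptyset}b^{|J|}\,\mathbb P(J\subset\Gamma)^2. \tag{10}$$

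If the $y_j$ are i.i.d. and nonnegative with mean $1$ and variance $b$, then $\mathbb EW(y)=1$. For an independent copy $\Gamma'$ of $\Gamma$, we also have $\mathbb EW(y)^2=\mathbb E(1+b)^{|\Gamma\cap\Gamma'|}=1+S(b)$.

We use two published inequalities on finite products of a finite probability space.

- **Reverse hypercontractivity** [17, Corollary 1.11]. Let $T_\rho$ be the operator that resamples each coordinate independently with probability $1-\rho$. If $f\ge0$, $p'<p<1$ and $\rho\le(1-p)/(1-p')$, then $\|T_\rho f\|_{p'}\ge\|f\|_p$. The statement in [17] is for $f>0$, and zeros are allowed by continuity.
- **Hypercontractivity**, see [22]. For i.i.d. centred two-point variables $\chi_j$ there is $B$, depending only on their law, such that $\|\sum_Jc_J\prod_{j\in J}\chi_j\|_6^2\le\sum_JB^{|J|}c_J^2$.

**Lemma 5.1 (Logarithmic moments).** *Let Assumption 3.1 hold and let $v>v_0$. There are $C$ and $B\ge v$, depending only on $v$ and the innovation law, such that:*

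*(i) $\mathbb E\log W(\xi)\ge-C\log\{1+S(v)\}$.*

*(ii) If $\Gamma$ lies in a fixed finite set and $S(B)\le1$, then $\mathbb E\log W(\xi)\ge-S(v)/2-CS(B)^{3/2}$.*

**Proof.** Let $\eta$ equal $1+v$ with probability $1/(1+v)$, and $0$ otherwise. It has mean $1$ and variance $v$. For $Y\ge0$ with mean $1$, put $\varphi_Y(x)=-\mathbb E\log(1-x+xY)$. We first find $\rho\in(0,1)$ with

$$\varphi_\xi(x)\le\varphi_\eta(\rho x),\qquad0\le x\le1. \tag{11}$$

Let $0<x<1$ and $Q=1-x+x\xi_0$. Then $\varphi_\xi'(x)=(\mathbb EQ^{-1}-1)/x$ and $(1-x)\mathbb EQ^{-1}=1-x\mathbb E(\xi_0/Q)$. The Cauchy–Schwarz inequality gives $\mathbb E(\xi_0/Q)\ge1/\mathbb E(\xi_0Q)=1/(1+v_0x)$. Together with a direct calculation for $\eta$, this yields

$$\varphi_\xi'(x)\le\frac{v_0x}{(1-x)(1+v_0x)},\qquad\varphi_\eta'(x)=\frac{vx}{(1-x)(1+vx)}.$$

Hence $\varphi_\xi\le\kappa\varphi_\eta$ with $\kappa=v_0(1+v)/\{v(1+v_0)\}<1$.

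By convexity, $\varphi_\xi\le\varphi_\xi(1)<\infty$, whereas $\varphi_\eta(x)\to\infty$ as $x\uparrow1$. Choose $x_0<x_1<1$ with $\varphi_\eta(x_0)\ge\varphi_\xi(1)$. The function $\varphi_\eta(x)/x^2$ extends to a positive continuous function on $[0,x_1]$. For $\rho$ close to $1$ we therefore have $\varphi_\eta(\rho x)\ge\kappa\varphi_\eta(x)$ on $[0,x_1]$, and also $\rho x_1\ge x_0$. These two facts give (11) on $[0,x_1]$ and on $[x_1,1]$ respectively.

Suppose first that $\Gamma$ lies in a fixed finite set. Let $\eta_j$ be i.i.d. copies of $\eta$ and put $\bar\eta_j=1-\rho+\rho\eta_j$. In each coordinate, $W$ has the form $h+h'y_j$ with $h,h'\ge0$. If $y_j$ has the law of $Y$, the conditional mean of $\log W$ is $\log(h+h')-\varphi_Y(h'/(h+h'))$. Replacing one coordinate at a time and using (11), we obtain

$$\mathbb E\log W(\xi)\ge\mathbb E\log\bar W,\qquad\bar W:=W(\bar\eta).$$

Because $W$ is affine in each coordinate, $\bar W=(T_\rho W)(\eta)$. Put $p=(1-\rho)/(1+\rho)$. Reverse hypercontractivity gives $\|\bar W\|_{-p}\ge\|W(\eta)\|_p$. Hölder's inequality and $\mathbb EW(\eta)=1$ give $\mathbb EW(\eta)^p\ge\{1+S(v)\}^{p-1}$. Therefore

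$$\mathbb E\bar W^{-p}\le\{1+S(v)\}^{1-p}. \tag{12}$$

Part (i) now follows from Jensen's inequality. For general $\Gamma$, apply it to $\Gamma\cap[1,k]$, which can only decrease $S$. The resulting variables converge a.s. to $W(\xi)$ by martingale convergence. The positive parts of their logarithms are uniformly integrable, so Fatou's lemma completes (i).

For (ii), use the elementary inequality

$$\log y\ge(y-1)-\tfrac12(y-1)^2-C|y-1|^3(1+y^{-p/2}),\qquad y>0.$$

We have $\operatorname{Var}\bar W=S(\rho^2v)\le S(v)$. Since $\bar W-1=\sum_{J\neq\emptyset}\mathbb P(J\subset\Gamma)\prod_{j\in J}(\bar\eta_j-1)$, hypercontractivity gives $\|\bar W-1\|_6^2\le S(B)$ for some $B\ge v$. By (12), $\mathbb E\bar W^{-p}\le2$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma 5.2 (Growth rates).** *Let $Y_l\ge0$, $\mathbb EY_l\le1$ and $h\ge0$. If $\sup_le^{hl}Y_l<\infty$ a.s., then $\limsup l^{-1}\mathbb E\log Y_l\le-h$.*

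**Proof.** The variables $U_l=l^{-1}\log^+(e^{hl}Y_l)$ tend to zero a.s. and satisfy $U_l\le\min(U_l,h)+Y_l/l$. Hence $\mathbb EU_l\to0$. ∎

**Lemma 5.3 (Renewal estimate).** *Fix $\delta\in(0,1/2)$. Let $w$, $f$ and $u$ be as in the proof of Theorem 3.3, and let $\mu$ be the mean of $f$. There is $k=k(\delta)$ such that, for large $q$, all $l\ge0$ and all $j>lkq$,*

$$|u(j)-1/\mu|\le2^{-l}/w.$$

**Proof.** For $j\ge1$ we have $u(j)=\sum_if_iu(j-i)$. A path has at most one point among $w$ consecutive integers, so $u(j)\le1/w$. Let $\omega(t)$ be the oscillation of $u$ on $(t,\infty)$. By the same recursion, it equals the oscillation on $(t,t+q]$.

The convolution power $f^{*k}$ is log-concave and hence unimodal. For $k,w\ge2$, Fourier inversion gives

$$\max f^{*k}\le\int_0^1\Big|\frac{\sin\pi wx}{w\sin\pi x}\Big|^kdx\le\frac{C}{w\sqrt k}.$$

By unimodality, a shift by at most $q$ changes $f^{*k}$ in total variation by at most $q\max f^{*k}$. This is at most $1/2$ for a suitable $k(\delta)$. For $j>kq$ we have $u(j)=\sum_if^{*k}_iu(j-i)$, and so $\omega(t+kq)\le\omega(t)/2$. Finally, $\omega(0)\le1/w$, and $u(j)\to1/\mu$ by the renewal theorem. ∎

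**Lemma 5.4 (Transfer function of Example 3.5).** *In model (5), let $A\le1/2$, $\varepsilon\le1$ and $F=\mathcal B(z)-e^{-\varepsilon}\mathcal A(z)$ with $z=e^{2\pi\mathrm ix}$. There is an absolute constant $C_0$ such that*

$$\int_0^1|F|^{-2}dx\le\frac{C_0}{A}\Big(1+\frac1{s\varepsilon}\Big).$$

**Proof.** Write $x=(k+y)/s$ modulo $1$, with $0\le k<s$ and $|y|\le1/2$. Put

$$d_k'=\langle k/L\rangle^2+\langle k/L^2\rangle^2,\qquad d_k=d_k'+\langle k/L^3\rangle^2.$$

With $\ell$ running over $s,\ s-L,\ s-L^2$,

$$\operatorname{Re}F=A(1-e^{-\varepsilon}\cos2\pi x)+\frac{1-A}{3}\sum_\ell(1-\cos2\pi\ell x).$$

We have $1-\cos2\pi t\ge8\langle t\rangle^2$ and $\langle sx\rangle=|y|$. For $j=0,1,2$, we also have $\langle L^jx\rangle\le\langle(s-L^j)x\rangle+|y|$ and $|\langle L^jk/s\rangle-\langle L^jx\rangle|\le|y|$. It follows that

$$\operatorname{Re}F\ge c(y^2+d_k'),\qquad\operatorname{Re}F\ge cA(\varepsilon+d_k).$$

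Fix $k$. Outside the interval $\{y:y^2+d_k'\le1/400\}$ we have $|F|\ge c$. Inside it, $\langle\ell x\rangle\le2|y|+\sqrt{d_k'}<1/6$ for all three lags, so $\cos2\pi\ell x\ge1/2$. Since the lags sum to at least $2s$ and $s\ge8$,

$$-\partial_y\operatorname{Im}F\ge\frac{2\pi}{s}\Big(\frac s6-\frac12\Big)>\frac12$$

on this interval. Changing variables to $\operatorname{Im}F$ there, we get $\int|F|^{-2}dy\le C/\{A(\varepsilon+d_k)\}$. Hence

$$\int_0^1|F|^{-2}dx\le\frac{C}{As}\Big(\frac1\varepsilon+\sum_{k=1}^{s-1}\frac1{d_k}\Big).$$

Every $k$ with $0<k<s$ has the form $L^jk'$, where $j\le2$ and $L\nmid k'$. Then $\langle k/L^{j+1}\rangle\ge1/L$. Applied to differences, this shows that the points $(k/L,k/L^2,k/L^3)$ are $1/L$-separated on the three-dimensional torus. So at most $C8^i$ of them have $\sqrt{d_k}\le2^i/L$. Summing over dyadic shells gives

$$\sum_{k=1}^{s-1}\frac1{d_k}\le C\sum_{1\le 2^i\le2L}\frac{8^iL^2}{4^i}\le CL^3=Cs.\qquad∎$$

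**Lemma 5.5 (Paths with three directions).** *Let $(S_i)$ be a random walk on $\mathbb N_0^3$, started at $0$, which takes the three unit steps with probabilities $c_1,c_2,c_3$. Mark some directions, with total probability $A>0$, and let $I$ be the set of times of marked steps. Let $\xi(x)$, $x\in\mathbb N_0^3$, be i.i.d. copies of $\xi_0$, and put*

$$Y_t=\mathbb E_S\prod_{i\in I,\ i\le t}\xi(S_i).$$

*Under Assumption 3.1 there is $N$, depending only on $A$ and the innovation law, such that $\mathbb EY_t^{1/2}\le2^{-\lfloor t/N\rfloor}$ for all $t$.*

**Proof.** We follow the scheme of [14], with constants that are uniform in the step probabilities. The level of $x$ is $|x|=x_1+x_2+x_3$. Put $\bar x=(x_1-c_1|x|,\,x_2-c_2|x|)$. On each level, $x\mapsto\bar x$ is an injection into a translate of $\mathbb Z^2$. Divide each level into the cells $\{x:\bar x\in\sqrt N(y+[0,1)^2)\}$, $y\in\mathbb Z^2$.

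*Step 1: reduction to one block.* Start the walk from any probability distribution on one cell $y$. Let $Z$ be the total weight of the next $N$ steps, and let $Z(y')$ be the part that ends in cell $y'$. In Step 2 we show that

$$\mathbb EZ^{1/2}\to0\quad(N\to\infty), \tag{13}$$

uniformly in the initial distribution and in all walks with the given $A$.

If $|y'-y|_\infty=j\ge1$, the inequalities of Jensen and Hoeffding give $\mathbb EZ(y')^{1/2}\le\sqrt2e^{-(j-1)^2}$. So the cells beyond a fixed distance contribute at most $1/4$ to $\sum_{y'}\mathbb EZ(y')^{1/2}$. By (13), the remaining cells also contribute at most $1/4$ when $N$ is large.

Let $Y_{lN}(y)$ be the part of $Y_{lN}$ that ends in cell $y$. Conditioning on the first $lN$ levels and using subadditivity of the square root, we get

$$\sum_{y'}\mathbb EY_{(l+1)N}(y')^{1/2}\le\frac12\sum_y\mathbb EY_{lN}(y)^{1/2}.$$

Thus $\mathbb EY_{lN}^{1/2}\le2^{-l}$. Since $(Y_t)$ is a martingale, $\mathbb EY_t^{1/2}$ is nonincreasing, and the lemma follows.

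*Step 2: proof of (13).* Count time and levels from the start of the block. Fix $R\ge64/A^2$. Let $\Lambda$ be the set of sites on levels $1,\dots,N$ with $|\bar x-\sqrt Ny|_\infty\le(R+1)\sqrt N$. For $x,x'\in\Lambda$ whose levels differ by $d\ge1$, put

$$V(x,x')=d^{-1}\mathbf 1\{|\bar x-\bar x'|_\infty\le R\sqrt d\},$$

and put $V=0$ for all other pairs. Counting lattice points gives

$$\sum_{x'}V(x,x')\le C_RN,\qquad\sum_{x,x'}V(x,x')^2\le C_RN^2\log N.$$

Let $\chi(x)=\mathbf 1\{\xi(x)>1\}-\mathbb P(\xi_0>1)$ and $b=\mathbb E\xi(x)\chi(x)=\mathbb E(\xi_0-1)_+>0$. Define

$$U=\sum_{\{x,x'\}}V(x,x')\chi(x)\chi(x'),\qquad\mathcal E=\Big\{U\ge\frac{b^2A^2}{64}N\log N\Big\}.$$

Since $\mathbb EU=0$ and $\operatorname{Var}U\le C_RN^2\log N$, we have $\mathbb P(\mathcal E)\to0$.

Given the path, let $\Gamma=\{S_i:i\in I\}$, where $I$ is now restricted to the block. Let $\mathbb Q_S$ have density $\prod_{x\in\Gamma}\xi(x)$. By the Cauchy–Schwarz inequality,

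$$\mathbb EZ^{1/2}\le\mathbb P(\mathcal E)^{1/2}+\{\mathbb E_S\mathbb Q_S(\mathcal E^c)\}^{1/2}. \tag{14}$$

Under $\mathbb Q_S$, the $\chi(x)$ are independent, with mean $b\mathbf 1_\Gamma(x)$ and variance at most one. The set $\Gamma$ has at most one site on each level, so $\sum_{x'\in\Gamma}V(x,x')\le2(1+\log N)$. Therefore $U$ has mean $b^2\sum_{\{x,x'\}\subset\Gamma}V(x,x')$ and variance at most

$$\sum_{x,x'}V(x,x')^2+b^2\sum_x\Big(\sum_{x'\in\Gamma}V(x,x')\Big)^2\le C_RN^2\log N.$$

Call the path good if it stays in $\Lambda$, if $|I|\ge AN/2$, and if

$$\sum_{1\le i<j\le N}\frac{\mathbf 1\{|\bar S_j-\bar S_i|_\infty>R\sqrt{j-i}\}}{j-i}\le\frac{N(1+\log N)}{R}.$$

Each coordinate of a step of $\bar S$ is centred with variance at most $1/4$. The first condition fails with probability at most $1/(2R^2)$, by Kolmogorov's inequality. The second fails with probability at most $e^{-A^2N/2}$, by Hoeffding's inequality. The third fails with probability at most $1/(2R)$, by the inequalities of Chebyshev and Markov.

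For a good path, write $I=\{i_1<\dots<i_k\}$. Since $\sum_j(i_{j+d}-i_j)\le dN$, we have, for $d\le AN/4$,

$$\sum_{j=1}^{k-d}\frac1{i_{j+d}-i_j}\ge\frac{(k-d)^2}{dN}\ge\frac{A^2N}{16d}.$$

Summing over $d$ gives, for large $N$,

$$\sum_{\{x,x'\}\subset\Gamma}V(x,x')\ge\frac{A^2N}{16}\log\frac{AN}{4}-\frac{N(1+\log N)}{R}\ge\frac{A^2}{32}N\log N.$$

By Chebyshev's inequality, $\mathbb Q_S(\mathcal E^c)\to0$ uniformly over good paths. The right side of (14) is therefore at most $R^{-1/2}+o(1)$, uniformly. As $R$ can be taken arbitrarily large, (13) follows. ∎

**Lemma 5.6 (Distance between the hypotheses).** *In the Gaussian experiment of Section 3.3, for any stationary null with $A>0$ and any shock (6), every test satisfies*

$$\text{power}-\text{size}\le\sqrt{\frac{n-n_1}{8}}\ \Big\|\frac\Delta A+\frac{\Delta_0}{\mathcal B(1)\sigma_0^2}\Big\|_2,$$

*where the norm is taken under the null.*

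**Proof.** The difference $d_i=\tilde\sigma_i^2-\sigma_i^2$ vanishes for $i\le n_1$ and solves

$$d_i=\sum_k\beta_kd_{i-k}+\mathbf 1\{n_1<i\le n_1+m\}\Big(\Delta_0+\frac\Delta A\sum_{j\ge1}\alpha_jX_{i-j}^2\Big).$$

By induction, $0\le d_i\le\Delta_0/\mathcal B(1)+(\Delta/A)\sigma_i^2$. The chain rule for the Kullback–Leibler divergence between the null law $\mathbb P_0$ and the alternative law $\mathbb P_1$ gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\frac12\sum_{i=n_1+1}^n\mathbb E_0\big(\log\rho_i+\rho_i^{-1}-1\big)\le\frac14\sum_{i=n_1+1}^n\mathbb E_0(\rho_i-1)^2,$$

because $\rho_i\ge1$. Stationarity under the null and Pinsker's inequality complete the proof. ∎
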